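# On the optimal exponent for estimating Banzhaf–Owen values of monotone convex games and for counting monotone families

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the exponential rate of the cost of estimating the Banzhaf–Owen value with a prescribed relative error, for monotone convex or concave TU-games given by an oracle. Let $s$ be the number of other unions plus the number of other members of the player's own union. For any fixed relative error at most $1/2$, we prove that $2^{(\gamma+o(1))s}$ evaluations of the game are necessary and sufficient, where $\gamma$ is an explicit constant with $2^\gamma\approx1.0873$. The rate is attained by stratifying coalitions by cardinality and drawing each sample from the extensions of the preceding one. The same procedure is optimal, up to a subexponential factor, for every semivalue with weights at least $2^{-\mathrm{poly}(s)}$ on these games. The underlying theorem gives the optimal exponent for approximately counting an arbitrary monotone family of sets with membership queries. In particular, the independent sets of any graph on $n$ vertices can be counted with relative error $\varepsilon$ in randomized time $1.088^n\,\mathrm{poly}(1/\varepsilon)$.

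**Keywords** Games with a priori unions · Banzhaf–Owen value · Stratified sampling · Approximate counting · Query complexity

## 1 Introduction

Coalitional values assess a player by averaging its marginal contributions. The Shapley value (Shapley, 1953) and the Banzhaf value (Banzhaf, 1964) are the standard examples. When the players are grouped into a priori unions, their counterparts are the Owen value (Owen, 1977) and the Banzhaf–Owen value (Owen, 1982). These averages have exponentially many terms, so in large games they are usually estimated.

Castro et al. (2009) and Bachrach et al. (2010) use simple random sampling for this task, and Maleki et al. (2013) stratify by cardinality. Saavedra-Nieves (2022) develops stratified estimators of the Owen and Banzhaf–Owen values. That work finds that their performance depends strongly on the class of games, and it closes by asking for better error bounds. Its bounds control the absolute error in terms of the range of the marginal contributions. They say little when the value is much smaller than that range. We therefore study the *relative* error. We do so for monotone convex and concave games, which include two of the three classes examined there: bankruptcy games and airport games.

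For the Shapley value of a monotone convex game, Liben-Nowell et al. (2012) show that polynomially many samples give a small relative error. The reason is that the largest marginal contribution has weight $1/n$ in the average, and the same reasoning applies to the Owen value. In the Banzhaf–Owen value that weight is exponentially small. Its estimation turns out to be equivalent to approximately counting an arbitrary down-closed family of sets.

This counting problem has been studied for particular families. Knapsack solutions can be approximately counted in polynomial time (Dyer, 2003), and even in almost linear time (Chen et al., 2026). For independent sets in general graphs, the best published bound known to us is $2^{0.2680n}\,\mathrm{poly}(1/\varepsilon)$, with base about $1.2041$ (Goldberg et al., 2021). Optimal exponents in oracle models are known for approximate *optimization* over monotone families (Esmer et al., 2024). We know of no corresponding result for counting.

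Our aim is to determine this exponent. Let $h$ be the binary entropy function and define

$$\gamma=\max_{0<a\le 1/2}\ h(a)\left(1-h\Big(\frac{a}{h(a)}\Big)\right)\approx0.1207. \tag{1}$$

The main results are the following.

- Let $s$ be the number of other unions plus the number of other members of the player's union. For monotone convex or concave games, $2^{(\gamma+o(1))s}$ evaluations suffice to estimate the Banzhaf–Owen value with any relative error $\varepsilon=2^{-o(s)}$. No randomized algorithm has a smaller exponent, even if it only approximates within a factor $2^{o(s)}$ (Theorem 3.10).
- For arbitrary positive weights that depend on cardinality, an explicit quantity determines the query complexity of estimating the weight of a down-closed family, up to a subexponential factor for fixed $\varepsilon$ (Theorems 3.6 and 3.7). This carries over to semivalues of the games above, provided that their weights are at least $2^{-\mathrm{poly}(s)}$ (Theorem 3.8).
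- The upper bounds also hold for the running time. They apply to the winning coalitions of any monotone simple game, and they reduce the exponent quoted above for independent sets to less than half (Sect. 4).

Growing a sample one level at a time is an established idea. It goes back to Knuth (1975), and population versions appear in Aldous and Vazirani (1994), Del Moral (2004) and Rubinstein (2013). Our contribution is to determine how large the population must be for every down-closed family, and to show that no other algorithm is substantially better. The main step is a tail version of the Kruskal–Katona theorem (Lemma 3.4). Its proof combines the entropy argument of Chao and Yu (2024) with the blowing-up method of Ahlswede et al. (1976). The lower bound hides random sets, a standard device in oracle models (see, e.g., Svitkina and Fleischer, 2011).

Section 2 fixes the notation. Section 3 presents the procedure, bounds its error and proves its optimality. Section 4 gives applications and compares the procedure with other designs. Section 5 concludes.

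## 2 Coalitional values and down-closed families

A *TU-game with a priori unions* $(N,v,P)$ consists of a set $N$ of $n$ players, a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and a partition $P$ of $N$ into $m$ unions. The game is *monotone* if all marginal contributions $v(T\cup\{j\})-v(T)$, for $j\notin T$, are non-negative. It is *convex* if they are non-decreasing in $T$, and *concave* if they are non-increasing in $T$.

Fix a player $i$, whose union $P_{(i)}$ has $p_i$ members. The *units* of $i$ are the unions other than $P_{(i)}$ and the singletons $\{j\}$ with $j\in P_{(i)}\setminus\{i\}$. We write $U$ for the set of units and assume that

$$s=|U|=m+p_i-2\ge2 .$$

Each $A\subseteq U$ determines a *compatible coalition* $T_A$, formed by the players in the units of $A$. The *Banzhaf–Owen value* is

$$BzO_i=2^{-s}\sum_{A\subseteq U}\big(v(T_A\cup\{i\})-v(T_A)\big).$$

We treat the two classes of games together through the *profile* $f$ of player $i$. For a monotone concave game, $f(A)$ is the marginal contribution of $i$ to $T_A$. For a monotone convex game, it is the marginal contribution to $T_{U\setminus A}$. In both cases $f$ is non-negative and non-increasing.

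A *weight system* is a vector $\omega=(\omega_0,\dots,\omega_s)$ of positive numbers with $\sum_k\binom sk\omega_k=1$. It defines the value

$$\Phi_i^\omega=\sum_{A\subseteq U}\omega_{|A|}f(A).$$

The choice $\omega_k=2^{-s}$ gives $BzO_i$. When all unions are singletons, the values $\Phi_i^\omega$ are the semivalues with positive weights (Dubey et al., 1981), with the weights listed in reverse order in the convex case.

A family $\mathcal F\subseteq2^U$ is *down-closed* if it is non-empty and contains all subsets of its members. Its $k$th *stratum* $\mathcal F_k$ consists of its members of size $k$. Its *weight* is $\omega(\mathcal F)=\sum_k\omega_k|\mathcal F_k|$.

Algorithms may be randomized and adaptive. They access a game by evaluating $v$, and a family by membership queries. A *step* is one such access, one random draw, or one elementary operation on numbers or sets. An estimate of $z$ has *relative error at most* $\varepsilon$ if it lies in $[(1-\varepsilon)z,(1+\varepsilon)z]$. It is *within a factor* $\kappa$ if it lies in $[z/\kappa,\kappa z]$.

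We write $\log$ for the logarithm in base 2 and $\mathsf H$ for Shannon entropy. For real $x\ge k$, we put $\binom xk=x(x-1)\cdots(x-k+1)/k!$.

## 3 A sequential stratified sampling procedure

We first estimate the weight of a down-closed family. Section 3.3 transfers the results to games.

### 3.1 The sampling algorithm

A sequence of distinct units is *admissible* if its entries form a member of $\mathcal F$. There are $k!\,|\mathcal F_k|$ admissible sequences of length $k$, and every prefix of an admissible sequence is admissible. The procedure keeps $\ell$ sequences in each stratum, together with an estimate $Z_k$ of $|\mathcal F_k|$.

**Procedure 3.1** Take a down-closed family $\mathcal F$ and a sample size $\ell$.

1. Set $Z_0=1$, and let $\mathcal S_0$ consist of $\ell$ copies of the empty sequence.
2. For $k=0,\dots,s-1$, do the following.
   - List, with repetitions, all admissible sequences obtained by appending one unit to an element of $\mathcal S_k$. Call this list $\mathcal L_{k+1}$.
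   - Set $Z_{k+1}=Z_k\,|\mathcal L_{k+1}|/(\ell(k+1))$.
   - If the list is empty, set all later $Z_j$ to zero and go to Step 3. Otherwise, form $\mathcal S_{k+1}$ by drawing $\ell$ elements of the list uniformly with replacement.
3. Return $\overline\omega=\sum_{k=0}^s\omega_kZ_k$.

The procedure makes at most $\ell s^2$ queries and takes $\ell\,\mathrm{poly}(s)$ steps.

### 3.2 The estimator of the weight of a family

Fix $1\le t\le s$ and a set $\mathcal R$ of admissible sequences of length $t$. For a sequence $\sigma$ of length $k\le t$, put

$$G(\sigma)=\frac{k!}{t!}\,\big|\{\tau\in\mathcal R:\ \sigma\text{ is a prefix of }\tau\}\big|. \tag{2}$$

For $1\le k\le t$, let $M_k$ be $Z_k$ times the mean of $G$ over $\mathcal L_k$, with $M_k=0$ if $Z_k=0$. Let $G_k^*$ be the maximum of $G$ over sequences of length $k$.

**Proposition 3.2** *The sequence $M_1,\dots,M_t$ is a martingale with $M_1=|\mathcal R|/t!$. Given the history up to the construction of $\mathcal L_k$, the variance of $M_{k+1}$ is at most $Z_kG_k^*M_k/\ell$. In particular, $\mathbb E(Z_t)=|\mathcal F_t|$ and $\overline\omega$ is unbiased.*

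*Proof* If $\sigma$ has length $k<t$, the sum of $G$ over its admissible one-unit extensions is $(k+1)G(\sigma)$. Hence

$$M_{k+1}=\frac{Z_k}{\ell}\sum_{\sigma\in\mathcal S_k}G(\sigma).$$

For $k=0$ this equals $|\mathcal R|/t!$. For $k\ge1$, the elements of $\mathcal S_k$ are independent uniform draws from $\mathcal L_k$. The conditional mean is therefore $M_k$. The conditional variance is at most $Z_k^2/\ell$ times the mean of $G^2$ over $\mathcal L_k$, which gives the stated bound. Finally, if $\mathcal R$ contains all admissible sequences of length $t$, then $M_t=Z_t$ and $M_1=|\mathcal F_t|$. $\square$

#### 3.2.1 Error analysis

The variance is large when a few small sets lead to a large share of a later stratum. The next two lemmas limit this effect.

Let $\mathcal B$ be a non-empty family of $t$-subsets of $U$, with $t\ge1$. A *random $k$-part* of $\mathcal B$ is a uniformly chosen $k$-subset of a uniformly chosen member of $\mathcal B$. The first lemma is the entropy form, due to Chao and Yu (2024), of Lovász's (1979) version of the Kruskal–Katona theorem. We include its short proof.

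**Lemma 3.3** *Let $|\mathcal B|=\binom xt$ for a real $x\ge t$, and let $A$ be a random $k$-part of $\mathcal B$, with $0\le k\le t$. Then $\mathsf H(A)\ge\log\binom xk$. In particular, at least $\binom xk$ sets of size $k$ are contained in members of $\mathcal B$.*

*Proof* The case $k=0$ is trivial. Let $X_1,\dots,X_t$ be a uniform ordering of a uniform member of $\mathcal B$, and put $a_j=2^{\mathsf H(X_j\mid X_{<j})}$. Then

$$a_1\cdots a_t=t!\,|\mathcal B|=x(x-1)\cdots(x-t+1). \tag{3}$$

Fix $j<t$. Using an independent coin, let $W=X_j$ with probability $\pi=1/(1+a_{j+1})$, and let $W=X_{j+1}$ otherwise. Given $X_{\le j}$, the value of $W$ reveals the coin. Thus

$$\mathsf H(W\mid X_{\le j})=h(\pi)+(1-\pi)\log a_{j+1}=\log(1+a_{j+1}).$$

By exchangeability, $\mathsf H(W\mid X_{<j})=\log a_j$. Conditioning does not increase entropy, so $a_j\ge1+a_{j+1}$.

The differences $a_j-(x-j+1)$ are therefore non-increasing. If the $k$th is non-negative, so are all the earlier ones, and $a_1\cdots a_k\ge k!\binom xk$. If it is negative, so are all the later ones, and (3) gives the same inequality. The result follows because $\mathsf H(A)=\log(a_1\cdots a_k)-\log k!$. $\square$

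A lower bound on entropy still allows a constant share of the probability to lie on very few sets. For random $k$-parts this can be excluded at a subexponential cost. For $0<\eta\le1/s$, define

$$r=\sqrt{8s\ln(2/\eta)},\qquad V(\eta)=\sum_{0\le j\le2r}\binom sj,\qquad \Lambda(\eta)=\frac{8V(\eta)}\eta .$$

**Lemma 3.4** *Let $1\le k<t\le x$ and $|\mathcal B|\ge\binom xt$. Let $A$ be a random $k$-part of $\mathcal B$, with probability mass function $q$. Then*

$$\mathbb P\left(q(A)>\Lambda(\eta)\Big/\binom xk\right)\le\eta .$$

*Proof* Increasing $x$ enlarges the event, so we may assume that $|\mathcal B|=\binom xt$. Let $\mathcal H$ be the family of $k$-sets whose probability exceeds $\Lambda(\eta)/\binom xk$. Then

$$|\mathcal H|<\binom xk\Big/\Lambda(\eta). \tag{4}$$

Suppose that $\mathbb P(A\in\mathcal H)>\eta$. Let $\mathcal B'$ consist of the members of $\mathcal B$ that have at least a fraction $\eta/2$ of their $k$-subsets in $\mathcal H$. Then $|\mathcal B'|>\eta|\mathcal B|/2$. Write $|\mathcal B'|=\binom{x'}t$, with $t\le x'\le x$. We have

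$$\frac{\binom{x'}k}{\binom xk}=\prod_{j=0}^{k-1}\frac{x'-j}{x-j}\ \ge\ \prod_{j=0}^{t-1}\frac{x'-j}{x-j}=\frac{|\mathcal B'|}{|\mathcal B|}>\frac\eta2 . \tag{5}$$

For a $k$-set $C$, let $d(C)=\min_{C'\in\mathcal H}|C\setminus C'|$. Exchanging one element of $C$ changes $d(C)$ by at most 1.

Fix $B\in\mathcal B'$, and reveal the elements of a uniform $k$-subset $C$ of $B$ one at a time. Two possible values of the next element can be coupled by transposing them in the remaining draws. The resulting sets differ by at most one exchange. Hence the Doob martingale of $d=d(C)$ has at most $s$ increments, each bounded by 1 in absolute value. By Azuma's (1967) inequality, each of the events $d-\mathbb Ed\ge u$ and $\mathbb Ed-d\ge u$ has probability at most $e^{-u^2/(2s)}$.

Since $\mathbb P(d=0)\ge\eta/2$, the second bound gives $\mathbb Ed\le r/2$. The first then gives $\mathbb P(d>r)\le\eta/2\le1/s$.

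Now let $A'$ be a random $k$-part of $\mathcal B'$. We have just shown that $\mathbb P(d(A')>r)\le1/s$. A $k$-set with $d\le r$ is within Hamming distance $2r$ of a member of $\mathcal H$, so there are at most $V(\eta)|\mathcal H|$ such sets. Conditioning on whether $d(A')\le r$ yields

$$\mathsf H(A')\le1+\log\big(V(\eta)|\mathcal H|\big)+\frac1s\cdot s=\log\big(4V(\eta)|\mathcal H|\big).$$

By Lemma 3.3 and (4), $\binom{x'}k\le4V(\eta)|\mathcal H|<\frac\eta2\binom xk$. This contradicts (5). $\square$

We can now bound the error in one stratum.

**Proposition 3.5** *Let $0<\theta<1$ and $1\le t\le x$. Suppose that $|\mathcal F_t|\ge\binom xt$, and that $|\mathcal F_k|\le D\binom xk$ for $1\le k<t$. Put $\Lambda=\Lambda(\theta^2/s)$. Then*

$$\ell\ge\frac{s^2\Lambda D}{\theta^4}\quad\text{implies}\quad\mathbb P\Big(\big|Z_t-|\mathcal F_t|\big|>2\theta|\mathcal F_t|\Big)\le3\theta .$$

*Proof* Let $q_k$ be the law of a random $k$-part of $\mathcal F_t$, that is,

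$$q_k(A)=\frac{|\{B\in\mathcal F_t:A\subseteq B\}|}{\binom tk|\mathcal F_t|}.$$

Let $\mathcal R$ consist of the admissible sequences of length $t$ such that, for every $1\le k<t$, the first $k$ entries form a set $A$ with $q_k(A)\le\Lambda/\binom xk$. By Lemma 3.4 and a union bound, $\mathcal R$ omits at most a fraction $\theta^2$ of the admissible sequences of length $t$.

Use this $\mathcal R$ in Proposition 3.2 and put $Y=Z_t-M_t$. Then $Y\ge0$ and $\mathbb EY=|\mathcal F_t|-M_1\le\theta^2|\mathcal F_t|$. Markov's inequality gives

$$\mathbb P\big(|Y-\mathbb EY|>\theta|\mathcal F_t|\big)\le\theta. \tag{6}$$

Let $\sigma$ have length $k$, with $1\le k<t$, and let $A$ be its set of entries. By (2), $G(\sigma)\le|\mathcal F_t|\,q_k(A)$. Moreover, $G(\sigma)=0$ unless $q_k(A)\le\Lambda/\binom xk$. Hence $G_k^*\le\Lambda|\mathcal F_t|/\binom xk$.

Let $I_k$ be the indicator of $Z_k\le s|\mathcal F_k|/\theta$, and put $M'=\sum_{k=1}^{t-1}I_k(M_{k+1}-M_k)$. Each $I_k$ is known before $\mathcal S_k$ is drawn, so the terms of this sum are orthogonal. Since $\mathbb EM_k\le|\mathcal F_t|$, Proposition 3.2 gives

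$$\mathbb E(M'^2)\le\sum_{k=1}^{t-1}\frac{s|\mathcal F_k|}{\theta\ell}\cdot\frac{\Lambda|\mathcal F_t|}{\binom xk}\cdot|\mathcal F_t|\le\frac{s^2\Lambda D}{\theta\ell}|\mathcal F_t|^2\le\theta^3|\mathcal F_t|^2 .$$

Thus $|M'|\le\theta|\mathcal F_t|$ except with probability $\theta$. By Markov's inequality, all $I_k$ equal 1 except with probability $\theta$, and in that case $M'=M_t-M_1$. The result follows from (6) and the identity

$$Z_t-|\mathcal F_t|=(M_t-M_1)+(Y-\mathbb EY).\qquad\square$$

It remains to bound $D$ for the strata that matter. Put $\beta(y,k)=\sum_{j=0}^k\omega_j\binom yj$. Let $Q(\omega)$ be the maximum of 1 and of the numbers

$$\frac{\binom yk}{\binom xk}\ \min\left\{1,\ \frac{\omega_t\binom xt}{\beta(y,k)}\right\} \tag{7}$$

over all integers $1\le k<t\le x\le y\le s$. It can be computed in $\mathrm{poly}(s)$ steps.

**Theorem 3.6** *Let $0<\varepsilon\le1$, $\theta=\varepsilon/(16s)$ and $V_\varepsilon=V(\theta^2/s)$. If*

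$$\ell\ge8s^5\theta^{-8}\,V_\varepsilon\,Q(\omega),$$

*then, for every down-closed $\mathcal F$, Procedure 3.1 estimates $\omega(\mathcal F)$ with relative error at most $\varepsilon$ with probability at least $3/4$.*

*Proof* Call an index $t\ge1$ *relevant* if $\omega_t|\mathcal F_t|\ge\theta^2\omega(\mathcal F)$. Fix a relevant $t$, and let $x$ be the largest integer in $[t,s]$ with $\binom xt\le|\mathcal F_t|$. Then $|\mathcal F_t|\le s\binom xt$. This is clear if $x=s$, and otherwise it follows from $\binom{x+1}t\le s\binom xt$.

Take $1\le k<t$. By Lemma 3.3, $|\mathcal F_k|\ge\binom xk$. Let $y$ be the largest integer in $[x,s]$ with $\binom yk\le|\mathcal F_k|$. As before, $|\mathcal F_k|\le s\binom yk$. Applied to $\mathcal F_k$, Lemma 3.3 gives $|\mathcal F_j|\ge\binom yj$ for all $j\le k$. Therefore

$$\beta(y,k)\le\omega(\mathcal F)\le\theta^{-2}\omega_t|\mathcal F_t|\le s\theta^{-2}\omega_t\binom xt .$$

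The minimum in (7) is thus at least $\theta^2/s$, and

$$|\mathcal F_k|\le s\binom yk\le s^2\theta^{-2}Q(\omega)\binom xk .$$

Proposition 3.5 now applies with $D=s^2\theta^{-2}Q(\omega)$ and $\Lambda=8sV_\varepsilon\theta^{-2}$. Except with probability $3s\theta$, the relevant strata contribute an error of at most $2\theta\,\omega(\mathcal F)$.

The other strata with $t\ge1$ have total weight at most $s\theta^2\omega(\mathcal F)\le\theta\,\omega(\mathcal F)$. By unbiasedness and Markov's inequality, their estimated weight exceeds $\theta\,\omega(\mathcal F)$ with probability at most $s\theta$. Finally, $Z_0$ is exact. The total error is at most $3\theta\,\omega(\mathcal F)\le\varepsilon\,\omega(\mathcal F)$, except with probability $4s\theta\le1/4$. $\square$

The radius defining $V_\varepsilon$ is $r=O(\sqrt{s\log(s/\varepsilon)})$. Hence $\log V_\varepsilon=O(\sqrt s\,\log^{3/2}s)$ for fixed $\varepsilon$. Since $V_\varepsilon\le2^{s\,h(2r/s)}$ when $4r\le s$, for every $\delta>0$ there is also a $\delta'>0$ such that

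$$V_\varepsilon\le2^{\delta s}\quad\text{for all large $s$ and all }\varepsilon\ge2^{-\delta's}. \tag{8}$$

#### 3.2.2 A matching lower bound

The quantity $Q(\omega)$ also bounds the cost of every algorithm from below.

**Theorem 3.7** *Let $\kappa\ge1$. Suppose that, for every down-closed $\mathcal F$, an algorithm estimates $\omega(\mathcal F)$ within a factor $\kappa$ with probability at least $2/3$. Then it makes at least $\lfloor Q(\omega)/(30\kappa^2)\rfloor$ queries in the worst case.*

*Proof* Let $L=\lfloor Q(\omega)/(30\kappa^2)\rfloor$. We may assume that $L\ge1$. Suppose that the algorithm always makes at most $L$ queries. Take $k,t,x,y$ attaining $Q(\omega)$ in (7), and put

$$\beta=\beta(y,k),\qquad\pi=\binom xk\Big/\binom yk,\qquad R=\left\lceil\frac{2\kappa^2\beta}{\omega_t\binom xt}\right\rceil .$$

Then $R\pi\le3\kappa^2/Q(\omega)$, so that $R\pi\le LR\pi\le1/10$.

Fix $U'\subseteq U$ of size $y$. Let $\mathcal F^0$ be the family of its subsets of size at most $k$, whose weight is $\beta$. Draw independent uniform $x$-subsets $X_1,\dots,X_R$ of $U'$, and let

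$$\mathcal F^1=\mathcal F^0\cup2^{X_1}\cup\dots\cup2^{X_R}.$$

A fixed set with more than $k$ elements is contained in a given $X_j$ with probability at most $\pi$.

We first show that $\mathcal F^1$ is usually much heavier than $\mathcal F^0$. We have

$$|\mathcal F^1_t|\ge R\binom xt-\sum_{j<j'}\binom{|X_j\cap X_{j'}|}t .$$

The sum has expectation at most $R^2\pi\binom xt/2$. It therefore exceeds $R\binom xt/2$ with probability at most $R\pi\le1/10$. Thus, with probability at least $9/10$,

$$\omega(\mathcal F^1)\ge\beta+\kappa^2\beta>\kappa^2\beta. \tag{9}$$

Now run the algorithm on both families with the same random choices. Its queries on $\mathcal F^0$ are independent of the $X_j$. The two runs can differ only if one of those queries has more than $k$ elements and is contained in some $X_j$. This has probability at most $LR\pi\le1/10$.

Since $\frac1{10}+\frac1{10}+\frac13+\frac13<1$, with positive probability (9) holds, the runs coincide, and both are correct. Their common output is then at most $\kappa\beta$ and at least $\omega(\mathcal F^1)/\kappa>\kappa\beta$, a contradiction. $\square$

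### 3.3 The estimator of the Banzhaf–Owen value

To estimate a coalitional value, we apply Procedure 3.1 to the level sets of the profile. Conversely, the indicator of every down-closed family is a profile.

**Theorem 3.8** *Fix $N$, $P$, $i$ and $\omega$. The following statements hold for the class of monotone convex games and for the class of monotone concave games.*

*(a) For $\varepsilon,\alpha\in(0,1/2]$, the value $\Phi_i^\omega$ can be estimated with relative error at most $\varepsilon$, with probability at least $1-\alpha$, in*

$$Q(\omega)\,V_{\varepsilon/3}\ \mathrm{poly}\big(s,\ 1/\varepsilon,\ \log(1/\omega_0),\ \log(1/\alpha)\big)$$

*steps.*

*(b) An algorithm that estimates $\Phi_i^\omega$ within a factor $\kappa$, with probability at least $2/3$ for every game in the class, makes at least $\lfloor Q(\omega)/(30\kappa^2)\rfloor$ evaluations in the worst case.*

*Proof* (a) If $f(\emptyset)=0$, return 0. Otherwise put $\varepsilon'=\varepsilon/3$, and let $J$ be the least integer with $(1+\varepsilon')^{-J}\le\varepsilon'\omega_0$. Define $\tau_j=f(\emptyset)(1+\varepsilon')^{-j}$ for $0\le j\le J$, and $\tau_{J+1}=0$. For $j\le J$, the family $\mathcal F^{(j)}=\{A:f(A)\ge\tau_j\}$ is down-closed, and a membership query costs two evaluations of $v$. The function

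$$\tilde f=\sum_{j=0}^J(\tau_j-\tau_{j+1})\,\mathbf 1_{\mathcal F^{(j)}}$$

rounds $f$ down to the nearest $\tau_j$. Hence $(1-\varepsilon')f-\tau_J\le\tilde f\le f$. Since $\tau_J\le\varepsilon'\omega_0f(\emptyset)\le\varepsilon'\Phi_i^\omega$, we obtain

$$(1-2\varepsilon')\Phi_i^\omega\le\sum_{j=0}^J(\tau_j-\tau_{j+1})\,\omega(\mathcal F^{(j)})\le\Phi_i^\omega .$$

Estimate each $\omega(\mathcal F^{(j)})$ by the median of $O(\log((J+1)/\alpha))$ independent runs of Procedure 3.1, with the sample size of Theorem 3.6 for accuracy $\varepsilon'$. With probability at least $1-\alpha$, all the medians have relative error at most $\varepsilon'$. The resulting sum then has relative error at most $\varepsilon$. The bound on the cost follows from $J=O(\varepsilon^{-1}\log(1/(\varepsilon\omega_0)))$.

(b) Let $\mathcal F$ be down-closed. For $T\subseteq N\setminus\{i\}$, put $\varphi(T)=1$ if the units not contained in $T$ form a member of $\mathcal F$, and $\varphi(T)=0$ otherwise. This function is non-decreasing. For $T\subseteq N$, define

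$$v(T)=\binom{|T\setminus\{i\}|}2+\mathbf 1[i\in T]\ \varphi(T\setminus\{i\}).$$

This game is monotone. Its second differences with respect to $i$ and another player are first differences of $\varphi$, so they are non-negative. With respect to two players other than $i$, the first term contributes 1 and the second contributes at least $-1$. Hence $v$ is convex, and its profile is $\mathbf 1_{\mathcal F}$. The dual game $T\mapsto v(N)-v(N\setminus T)$ is monotone and concave, and has the same profile.

In both games $\Phi_i^\omega=\omega(\mathcal F)$. Since $v(N)$ does not depend on $\mathcal F$, each evaluation can be simulated with one membership query. Theorem 3.7 applies. $\square$

#### 3.3.1 The optimal exponent

We now evaluate $Q$ for the *binomial weights* $\omega_k=\lambda^k/(1+\lambda)^s$, where $\lambda>0$ is fixed. Put $\rho=\lambda/(1+\lambda)$ and

$$b(a)=\frac{h(a)+a\log\lambda}{\log(1+\lambda)},\qquad\gamma(\lambda)=\max_{0<a\le\rho}\left\{h(a)-b(a)\,h\Big(\frac a{b(a)}\Big)\right\}.$$

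The function $b$ is strictly concave, with $b(0)=0$ and maximum $b(\rho)=1$. Hence $a/\rho<b(a)<1$ on $(0,\rho)$. The expression in braces is positive there and tends to zero at both ends, so its maximum is attained at an interior point. The Banzhaf–Owen value corresponds to $\lambda=1$, and $\gamma(1)$ is the constant $\gamma$ in (1).

**Proposition 3.9** *For the binomial weights, $\log Q(\omega)=\gamma(\lambda)s+O(\log s)$.*

*Proof* We use the standard bounds $2^{x\,h(k/x)}/(x+1)\le\binom xk\le2^{x\,h(k/x)}$. Since $\beta(y,k)\ge\omega_k\binom yk$, the number in (7) is at most

$$\min\left\{\binom sk,\ \lambda^{t-k}\binom xt\right\}\Big/\binom xk. \tag{10}$$

The sequence $\lambda^j\binom xj$ is non-increasing for $j\ge\rho x$. Thus (10) is at most 1 if $k\ge\rho x$.

Otherwise, put $a=k/s$ and $z=x/s$, so that $a<\rho$ and $z>a/\rho$. Since $\lambda^t\binom xt\le(1+\lambda)^x$, the number (10) is at most $(s+1)\,2^{s\min\{\psi_1(z),\psi_2(z)\}}$, where

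$$\psi_1(z)=h(a)-z\,h(a/z),\qquad\psi_2(z)=z\log(1+\lambda)-a\log\lambda-z\,h(a/z).$$

For $z\ge a/\rho$, the derivative of $z\,h(a/z)$ is $-\log(1-a/z)$, which lies in $(0,\log(1+\lambda)]$. So $\psi_1$ is decreasing and $\psi_2$ is non-decreasing. They agree at $z=b(a)$. Their minimum is therefore at most $\psi_1(b(a))\le\gamma(\lambda)$. This proves the upper bound.

For the lower bound, let $a$ attain $\gamma(\lambda)$ and take

$$k=\lfloor as\rfloor,\qquad x=\lfloor b(a)s\rfloor,\qquad t=\lfloor\rho(x+1)\rfloor,\qquad y=s.$$

Since $a<\rho\,b(a)$, we have $1\le k<t\le x\le y$ for large $s$. The index $t$ maximizes $\lambda^j\binom xj$, so $\lambda^t\binom xt\ge(1+\lambda)^x/(x+1)$. Since $k\le\rho s$, the definition of $b(a)$ gives

$$\sum_{j=0}^k\lambda^j\binom sj\le(k+1)\lambda^k\binom sk\le(1+\lambda)^xs^{O(1)}.$$

The minimum in (7) is therefore at least $s^{-O(1)}$, while $\binom sk/\binom xk=2^{\gamma(\lambda)s+O(\log s)}$. $\square$

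Numerically, the maximum in (1) occurs near $a=0.126$, and $2^\gamma\approx1.08726<1.088$. This can be certified on a finite grid, because both $h(a)$ and $a/h(a)$ are increasing on $(0,1/2]$.

**Theorem 3.10** *Consider monotone convex games, or monotone concave games, with any system of a priori unions. Let $s=m+p_i-2$.*

*(a) If $\varepsilon=2^{-o(s)}$, then $BzO_i$ can be estimated with relative error at most $\varepsilon$, with probability at least $3/4$, in $2^{(\gamma+o(1))s}$ steps.*

*(b) For every $c>2^\gamma$, the same guarantee is attainable for all $\varepsilon\in(0,1/2]$ in $c^s\,\mathrm{poly}(1/\varepsilon)$ steps. The polynomial depends on $c$.*

*(c) Every algorithm that estimates $BzO_i$ within a factor $2^{o(s)}$, with probability at least $2/3$, makes at least $2^{(\gamma-o(1))s}$ evaluations in the worst case.*

*The same statements hold for the binomial weights with $\gamma(\lambda)$ in place of $\gamma$. They also hold for estimating the binomial weight of a down-closed family on $s$ elements with membership queries.*

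*Proof* Here $\log(1/\omega_0)=O(s)$. Parts (a) and (c) follow from Theorem 3.8, Proposition 3.9 and (8).

For (b), choose $\delta>0$ with $2^{\gamma+\delta}<c$, and take $\delta'$ as in (8). If $s$ is large and $\varepsilon/3\ge2^{-\delta's}$, apply Theorem 3.8(a). Otherwise, either $s$ is bounded or $2^s<(3/\varepsilon)^{1/\delta'}$, and complete enumeration is within the stated bound.

The argument is the same for any $\lambda$. For families, use Theorems 3.6 and 3.7 in place of Theorem 3.8. $\square$

## 4 Applications and comparisons

We give two counting consequences of Theorem 3.10. We then show that neither sampling within fixed strata nor a deterministic method attains the optimal exponent.

### 4.1 Simple games

A *monotone simple game* takes values in $\{0,1\}$ and satisfies $v(N)=1$. The proportion of winning coalitions is Coleman's (1971) power of the collectivity to act. It can be exponentially small under a demanding voting rule. The next result requires neither convexity nor a weighted representation.

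**Corollary 4.1** *Fix $\varepsilon\in(0,1/2]$. For monotone simple games with $n$ players, $2^{(\gamma+o(1))n}$ evaluations are necessary and sufficient to estimate the number of winning coalitions with relative error at most $\varepsilon$, with probability at least $2/3$.*

*Proof* The complements of the winning coalitions form a down-closed family. Every down-closed family that omits the whole ground set arises in this way. The families in the proof of Theorem 3.7 omit it, because $Q(\omega)>1$ forces $x<y$. The result follows from Theorem 3.10 with $\lambda=1$. $\square$

### 4.2 Independent sets

**Corollary 4.2** *Consider a down-closed or up-closed family on $n$ elements whose membership can be tested in time polynomial in the input size $I$. Its size can be estimated with relative error at most $\varepsilon$, with probability at least $2/3$, in time $1.088^n\,\mathrm{poly}(I,1/\varepsilon)$.*

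*Proof* Take complements if the family is up-closed, and use one query to check whether it is empty. Then apply Theorem 3.10(b). All numbers in Procedure 3.1 are rationals of polynomial bit length. Its uniform draws can be simulated with random bits, at polynomial cost each, with total failure probability below $1/12$. $\square$

The corollary covers independent sets in graphs and hypergraphs, dominating sets, and satisfying assignments of monotone circuits. For independent sets in graphs, it lowers the base $1.2041$ of Goldberg et al. (2021) to $1.088$.

### 4.3 Other designs

The estimator of Saavedra-Nieves (2022) stratifies the compatible coalitions by their number of unions and their number of members of $P_{(i)}$. It draws uniformly within each stratum and combines the sample means with the weights of the strata. In a *unanimity game*, a coalition has worth 1 if it contains a fixed set of players, and worth 0 otherwise. Such games are monotone and convex.

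**Proposition 4.3** *(a) Suppose that this estimator, with any allocation fixed in advance, estimates $BzO_i$ with relative error at most $1/10$ and probability at least $2/3$ on all unanimity games. Then its total sample size is at least $(5/4)^s\,s^{-O(1)}$.*

*(b) A deterministic algorithm that estimates $BzO_i$ within a factor 2 on all monotone convex games makes at least $2^{s-O(\sqrt s\log s)}$ evaluations in the worst case.*

*Proof* (a) Let $X$ be a uniform subset of $U$ of size $x=\lfloor2s/5\rfloor$, and put $k=\lfloor x/2\rfloor$. The unanimity game on $T_{U\setminus X}\cup\{i\}$ has profile $f(A)=\mathbf 1[A\subseteq X]$.

Suppose that the total sample size is at most $\binom sk/(10\binom xk)$. With probability at least $9/10$, no sampled set $A$ with $|A|\ge k$ is contained in $X$. The strata with $|A|<k$ have expected contribution at most $BzO_i/2$. By Markov's inequality, their contribution reaches $0.9\,BzO_i$ with probability at most $5/9$. The success probability, averaged over $X$, is thus at most $1/10+5/9<2/3$. The claim follows because $h(1/5)-2/5=\log(5/4)$.

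(b) By the construction in Theorem 3.8(b), it suffices to consider families. Run the algorithm on $\mathcal F^0=\{A:|A|\le s/2\}$. Let $\mathcal F^1$ be the smallest down-closed family containing the queries answered positively. The run on $\mathcal F^1$ is identical, so $|\mathcal F^1|\ge|\mathcal F^0|/4\ge2^{s-3}$.

By Hoeffding's inequality, at most $e^{-8}2^s$ sets have size at most $s/2-2\sqrt s$. For large $s$, every other member of $\mathcal F^1$ is obtained from a query by deleting fewer than $2\sqrt s$ units. Each query accounts for at most $(s+1)^{2\sqrt s}$ such sets, which gives the bound. $\square$

## 5 Concluding remarks

On monotone convex and concave games, the Owen value can be estimated with a small relative error from polynomially many samples. We have shown that the Banzhaf–Owen value requires exponentially many, and that the exact base is $2^\gamma\approx1.0873$. Stratification by cardinality attains this base when each sample is built from the preceding one. With a suitable sample size, the same procedure is optimal up to a subexponential factor for every semivalue with weights at least $2^{-\mathrm{poly}(s)}$.

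These results are asymptotic. The factor $V_\varepsilon$ is large for games of moderate size, and the procedure stores an exponentially large sample. The lower bounds concern access through an oracle, so they do not exclude faster methods for explicitly described classes of games. It remains open whether the subexponential factor can be made polynomial, and whether the optimal base is compatible with a dependence $\varepsilon^{-2}$ on the accuracy.
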